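# The Distortion of Gaussian Block Diagonal Matrices on Arbitrary Signal Sets, up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract—** Random block diagonal matrices model measurement systems that can access only one part of a signal at a time. We determine, up to universal constants, the expected distortion of a Gaussian block diagonal matrix on an arbitrary compact set of unit-norm signals, for all block sizes and for repeated or distinct blocks. The answer is the infimum of a chaining term plus a squared Gaussian width over ways of splitting the Gram matrices of the signals. It follows that a repeated block satisfying a Gaussian-type concentration inequality for every fixed signal matrix has, on every such set, at most a constant times the Gaussian expected distortion. Its entries need not be independent. We also prove a converse to the union bound. If a Gaussian block embeds a set with high probability, then the embedding is certified by a finite list of test signals, at the cost of an additive error $\eta$ in the distortion and a factor polynomial in $1/\eta$ and the logarithm of the dimension in the number of rows.

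**Index Terms—** Compressive Sensing, Block Diagonal Matrices, Restricted Isometry Property, Gaussian Chaos

## I. INTRODUCTION

Two facts explain much of the usefulness of dense Gaussian matrices in compressive sensing. The number of rows needed to embed a set is governed by its Gaussian width [4]. Also, the Restricted Isometry Property (RIP) follows from a concentration inequality for one signal at a time, so it extends to every distribution with that inequality [5].

Distributed and streaming systems lead instead to block diagonal matrices. Yap, Eftekhari, Wakin and Rozell [1] proved the RIP for independent Gaussian blocks. They asked what happens when the distribution changes, when the blocks have different heights, and when one block is repeated. Later work gave sharper sufficient conditions [2]. Concentration inequalities for a fixed signal are also known [3], but [2] points out that it is unclear how to turn them into equally strong uniform guarantees. This paper establishes block diagonal counterparts of both facts above.

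Arrange the blocks $x_1,\dots,x_J\in\mathbb R^N$ of a signal as the columns of a matrix $X$. A Repeated Block Diagonal (RBD) matrix applies one block $\Psi\in\mathbb R^{M\times N}$ to each of them:

$$
\begin{bmatrix}y_1\\ \vdots\\ y_J\end{bmatrix}
=\begin{bmatrix}\Psi&&\\ &\ddots&\\ &&\Psi\end{bmatrix}
\begin{bmatrix}x_1\\ \vdots\\ x_J\end{bmatrix},
\qquad\text{that is,}\qquad [y_1\cdots y_J]=\Psi X. \tag{1}
$$

Since our signal sets are arbitrary, this model contains the other architectures.

- A Distinct Block Diagonal (DBD) matrix with blocks $\Phi_1,\dots,\Phi_J$ corresponds to $\Psi=[\Phi_1\cdots\Phi_J]$ and $X=\operatorname{diag}(x_1,\dots,x_J)$.
- Any centered Gaussian matrix $\Phi=\sum_i g_i\Phi^{(i)}$ corresponds to $M=1$, with $(\Phi^{(i)}x)^T$ as the $i$th row of $X$. Here $\|X\|_F^2=\mathbb E\|\Phi x\|^2$. This covers unequal heights and random convolutions.
- A complex signal corresponds to $[\operatorname{Re}X\ \ \operatorname{Im}X]$.

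Our first result determines the expected distortion of (1) for a Gaussian block, up to universal constants and with no restriction on $M,N,J$. It also shows that blocks with Gaussian-type concentration do no worse, up to a constant. Our second result characterizes the required number of rows by a deterministic quantity, up to polylogarithmic factors and any fixed additive slack in the distortion. Both quantities are infima, and we do not claim that they are easy to evaluate.

## II. BACKGROUND AND RELATED WORK

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}A^TB$. The symbols $C,c,\lesssim,\asymp$ involve only universal constants. Throughout, $G$ is an $M\times N$ matrix with independent $\mathcal N(0,1/M)$ entries, and $g,h$ are independent standard Gaussian vectors.

### A. Distortion and Concentration

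A *signal set* is a nonempty compact set $T$ of $N\times J$ matrices of unit Frobenius norm. The *distortion* of $\Psi$ on $T$ is

$$
\delta(\Psi,T)=\sup_{X\in T}\big|\|\Psi X\|_F^2-1\big|.
$$

When $T$ consists of the unit $S$-sparse signals in some basis, this is the restricted isometry constant of order $S$.

**Definition II.1.** Let $\kappa\ge1$. A random $M\times N$ matrix $\Psi$ is *$\kappa$-concentrated* if, for every $u\ge0$ and every matrix $X$ with $N$ rows and any number of columns,

$$
\mathbb P\left\{\big|\|\Psi X\|_F^2-\|X\|_F^2\big|>\kappa\Big(\sqrt{\tfrac uM}\,\|XX^T\|_F+\tfrac uM\|XX^T\|\Big)\right\}\le2e^{-u}. \tag{2}
$$

Inequalities of this type are the subject of [3]. The matrix $G$ is $2$-concentrated [18]. After normalization, (2) also holds for centered isotropic matrices with independent subgaussian entries or with the convex concentration property [19].

### B. Width and Chaining

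For a nonempty bounded subset $K$ of a Euclidean space, let

$$
h_K(y)=\sup_{v\in K}|\langle y,v\rangle|,\qquad w(K)=\mathbb E h_K(g).
$$

Every seminorm has the form $h_K$. For a finite metric space $(\mathcal A,d)$, let

$$
\gamma_\alpha(\mathcal A,d)=\inf\max_{A\in\mathcal A}\sum_{k\ge0}2^{k/\alpha}d(A,\mathcal A_k),
$$

where the infimum is over subsets with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$.

### C. Related Work

The standard general tool for (1) is the bound of Krahmer, Mendelson and Rauhut [7]:

$$
\mathbb E\delta(G,T)\lesssim\frac{\gamma}{\sqrt M}+\frac{\gamma^2}{M},
\qquad \gamma=\gamma_2(T\cup\{0\},\|\cdot\|). \tag{3}
$$

This bound and its variants underlie [2], [8]–[10]. We will see that it can lose a polynomial factor. The recent matrix versions of Gordon's inequality [11], [12] take a different route, comparing problems in $GX$ with auxiliary Gaussian optimization problems.

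The distortion is the supremum of a second-order Gaussian chaos. Talagrand [6, Section 15.1] describes several ways to bound such a supremum, including chaining in two metrics and domination by a product of seminorms, and leaves its general description open. Theorem IV.1 shows that these two ways together are always sharp up to a constant.

Several ideas in the proofs come from elsewhere. Section IV-B adapts to matrices the scheme of Bednorz and Martynek [13] for infinitely divisible processes, which uses a convexity argument of Fernique. The partition of Gaussian measure into strongly log-concave pieces in Section IV-C is an idea from the work of Hua, Song and Tudose on Talagrand's convexity conjecture [14]. Our second theorem is in the spirit of Park and Pham's witnesses for positive empirical processes [15], and Lemma V.3 is modeled on the container method [16], [17].

## III. EMBEDDING CONDITIONS FOR BLOCK DIAGONAL MATRICES

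A *splitting* of $T$ consists of a finite set $\mathcal A$ of symmetric $N\times N$ matrices containing $0$ and a bounded set $K\subset\mathbb R^{M\times N}$, with the following property. For every $X\in T$ there is $A\in\mathcal A$ such that

$$
|\langle XX^T-A,\,Y^TY\rangle|\le h_K(Y)^2\quad\text{for all }Y\in\mathbb R^{M\times N}. \tag{4}
$$

Taking the infimum over splittings, define

$$
\Gamma_M(T)=\inf\left\{\frac{\gamma_2(\mathcal A,\|\cdot\|_F)}{\sqrt M}+\frac{\gamma_1(\mathcal A,\|\cdot\|)}{M}+\frac{w(K)^2}{M}\right\}.
$$

**Theorem III.1.** *For every signal set $T$ and every $M\ge1$,*

$$
c\,\Gamma_M(T)\le\mathbb E\delta(G,T)\le C\,\Gamma_M(T). \tag{5}
$$

*Moreover, every $\kappa$-concentrated $M\times N$ matrix $\Psi$ satisfies*

$$
\mathbb E\delta(\Psi,T)\le C\kappa\,\mathbb E\delta(G,T). \tag{6}
$$

By (6), any bound on the expected restricted isometry constant of a Gaussian RBD matrix, in any basis and by any proof, transfers to all concentrated blocks of the same size. For DBD matrices, the hypothesis is placed on $[\Phi_1\cdots\Phi_J]$.

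Two examples show why simpler criteria fail.

*Chaining is not necessary.* Let $N\ge2$ and $\epsilon\le1/2$. Let $T$ consist of the matrices $((I+E)/N)^{1/2}$, where $E$ is symmetric, has trace zero and satisfies $\|E\|\le\epsilon$. Take $\mathcal A=\{0,I/N\}$, and let $K$ be the Frobenius ball of radius $\sqrt{\epsilon/N}$. Then $\Gamma_M(T)\lesssim\epsilon+(MN)^{-1/2}$. However, a volume argument gives $\gamma\gtrsim\epsilon\sqrt N$ in (3). For $N\ge\epsilon^{-2}$, that bound needs order $N$ rows to guarantee distortion $O(\epsilon)$, while one row suffices.

*Control of expansion is not sufficient.* Let $T$ consist of the normalized projections of rank $N-M$, with $M\ll N$. Then $\mathbb E\sup_T\|GX\|_F^2\le N/(N-M)$, which is close to one. Yet $GX=0$ for some $X\in T$.

Our second result avoids the constant factor in the distortion. A *test* with budget $D\ge1$ and tolerance $\tau\in(0,1]$ consists of sets $\mathcal P_1,\dots,\mathcal P_N$, where $\mathcal P_r$ contains at most $e^{Dr}$ orthogonal projections on $\mathbb R^N$ of rank at most $r$. A matrix $\Psi$ with $N$ columns *passes* if

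$$
\big|\|\Psi P\|_F^2-\operatorname{rank}P\big|\le\tau r\quad\text{for all }r\text{ and }P\in\mathcal P_r. \tag{7}
$$

The test *certifies distortion $\delta$ on $T$* if every matrix that passes, with any number of rows, satisfies $\delta(\Psi,T)\le\delta$. Let $\operatorname{cost}(T,\delta)$ be the infimum of $D/\tau^2$ over such tests. This definition involves no randomness.

Let $M^*(T,\delta)$ be the least $M$ for which $\mathbb P\{\delta(G,T)\le\delta\}\ge0.99$.

**Theorem III.2.** *For every signal set $T$, every $\delta\in(0,1)$ and every $\eta\in(0,1/2]$,*

$$
\frac{c\,\eta^{12}}{\log^{24}(2N)}\operatorname{cost}(T,\delta+\eta)\le M^*(T,\delta)\le C\operatorname{cost}(T,\delta). \tag{8}
$$

The upper bound is a union bound over the test signals. The lower bound says that every embedding guarantee for a Gaussian block has such a proof, up to the stated losses. We have not optimized the exponents.

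## IV. PROOF OF THEOREM III.1

The main step is a decomposition of an arbitrary second-order Gaussian chaos.

**Theorem IV.1.** *Let $\mathcal S$ be a nonempty compact set of symmetric $n\times n$ matrices, and put*

$$
s=\mathbb E\sup_{A\in\mathcal S}|g^TAg-\operatorname{tr}A|.
$$

*There are a finite set $\mathcal B\ni0$ of symmetric matrices and a bounded set $K\subset\mathbb R^n$ with*

$$
\gamma_2(\mathcal B,\|\cdot\|_F)+\gamma_1(\mathcal B,\|\cdot\|)+w(K)^2\le Cs,
$$

*such that every $A\in\mathcal S$ equals $B+R$, where $B\in\mathcal B$ and $|x^TRx|\le h_K(x)^2$ for all $x$.*

We first construct $\mathcal B$ so that the remainders have small nuclear norm. We then show that one seminorm dominates all the remainders.

### A. Important Lemmas

We use three standard results of generic chaining.

**Lemma IV.2** [6]**.**

*(a) A finite family of vectors $(v_A)$ has partitions $\mathcal Q_k$ into at most $2^{2^k}$ cells such that, for every $A$,*

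$$
\sum_{k\ge0}2^{k/2}\operatorname{diam}\mathcal Q_k(A)\lesssim\mathbb E\max_B\langle g,v_B\rangle.
$$

*Here $\mathcal Q_k(A)$ is the cell containing $A$.*

*(b) If a process on a finite set $\mathcal A$ satisfies $\mathbb P\{|Z_A-Z_B|>\sqrt u\,d_2(A,B)+u\,d_1(A,B)\}\le4e^{-u}$ for all $A,B,u$, then $\mathbb E\max_{A,B}|Z_A-Z_B|\lesssim\gamma_2(\mathcal A,d_2)+\gamma_1(\mathcal A,d_1)$.*

*(c) If a random vector $y$ satisfies $\mathbb P\{|\langle y,v\rangle|>\sqrt u\|v\|\}\le6e^{-u}$ for all $v$ and $u\ge1$, then $\mathbb E h_K(y)^2\lesssim w(K)^2$ for every bounded $K$.*

Let $t_k(A)=(\sum_{i>k}\sigma_i(A)^2)^{1/2}$, where $\sigma_i$ is the $i$th largest singular value. This is the Frobenius distance to the matrices of rank at most $k$, so

$$
t_{k+k'}(A+A')\le t_k(A)+t_{k'}(A'). \tag{9}
$$

**Lemma IV.3.** *For $k\ge1$ and $c_0=1/(16e)$, we have $\mathbb P\{\|Ah\|<c_0t_k(A)\}\le16^{-k}$.*

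*Proof.* Assume $t=t_k(A)>0$. Group the indices by their residue modulo $k$. By monotonicity, each group has $\sum\sigma_i^2\ge t^2/k$. Hence

$$
\mathbb E e^{-\lambda\|Ah\|^2}=\prod_i(1+2\lambda\sigma_i^2)^{-1/2}\le(1+2\lambda t^2/k)^{-k/2}.
$$

Markov's inequality with $\lambda=k/(c_0t)^2$ gives the bound $(ec_0)^k$. ∎

### B. A Remainder of Small Nuclear Norm

**Lemma IV.4.** *In the setting of Theorem IV.1, there is a finite set $\mathcal B\ni0$ of symmetric matrices with $\gamma_2(\mathcal B,\|\cdot\|_F)+\gamma_1(\mathcal B,\|\cdot\|)\lesssim s$, such that every $A\in\mathcal S$ is within $Cs$ of $\mathcal B$ in nuclear norm.*

*Proof.* The vectors $u_\pm=(g\pm h)/\sqrt2$ are standard Gaussian, and $2g^TAh=u_+^TAu_+-u_-^TAu_-$. Thus

$$
\mathbb E\sup_{A\in\mathcal S}|g^TAh|\le s. \tag{10}
$$

Since $\mathbb E|g^TAh|\ge(2/\pi)\|A\|_F$, we also have $\|A\|_F\le\pi s/2$. We may assume $s>0$. Passing to an $s$-net in nuclear norm, we may assume that $\mathcal S$ is finite. Fix $m$ with $2^m\ge n$, and let $k$ range over $0,\dots,m$.

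*Step 1: an average bound.* Put $q_k=2^{-2^k}$. For a probability measure $\mu$ on $\mathcal S$, let $r_k^\mu(A)$ be the least $r\ge0$ for which

$$
\mu\{B:t_{2^k}(A-B)\le r\}\ge q_k^4.
$$

Then $r_k^\mu(A)\le\pi s$. By minimality and Lemma IV.3, the random ball

$$
\{B:\|(A-B)h\|<c_0r_k^\mu(A)\}
$$

has expected $\mu$-mass at most $2q_k^4$. Its mass is therefore less than $q_k^2$ with probability at least $1/2$.

For each $h$, apply Lemma IV.2(a) to the vectors $Ah$. On the preceding event, the cell $\mathcal Q_k(A)$ has diameter at least $c_0r_k^\mu(A)$ or mass less than $q_k^2$. Consequently,

$$
\tfrac12r_k^\mu(A)\le c_0^{-1}\mathbb E\operatorname{diam}\mathcal Q_k(A)+\pi s\,\mathbb P\{\mu(\mathcal Q_k(A))<q_k^2\}.
$$

The cells of mass less than $q_k^2$ have total mass at most $q_k$. Integrating in $A$, summing in $k$ and using (10) gives

$$
\int\sum_k2^{k/2}r_k^\mu(A)\,d\mu(A)\lesssim s\quad\text{for every }\mu. \tag{11}
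$$

*Step 2: nets.* The radii take finitely many values, so the minimax theorem applies to (11). It gives measures $\mu_i$ and probability weights $\theta_i$ such that $a_k(A)=2\sum_i\theta_ir_k^{\mu_i}(A)$ satisfies

$$
\sum_k2^{k/2}a_k(A)\lesssim s\quad\text{for every }A.
$$

By Markov's inequality, the ball $\{B:t_{2^k}(A-B)\le a_k(A)\}$ has mass at least $q_k^4/2$ under $\sum_i\theta_i\mu_i$.

For fixed $k$, inspect these balls in increasing order of radius, keeping each one that is disjoint from those already kept. At most $2q_k^{-4}$ are kept. By (9), every $A$ has a kept center $\pi_k(A)$ with

$$
t_{2^{k+1}}(A-\pi_k(A))\le2a_k(A). \tag{12}
$$

Setting $\pi_{-1}(A)=0$ and $a_{-1}(A)=\|A\|_F$ extends (12) to $k=-1$.

*Step 3: truncation.* Fix $A$. Let $\Delta_k=\pi_k(A)-\pi_{k-1}(A)$ and $b_k=2(a_k+a_{k-1})$. Then $t_{2^{k+2}}(\Delta_k)\le b_k$ and $\sum_k2^{k/2}b_k\lesssim s$.

Form $D_k$ by setting to zero the $2^{k+3}$ eigenvalues of $\Delta_k$ of largest magnitude, using a fixed eigendecomposition of each matrix. Then

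$$
\|D_k\|_F\le b_k,\qquad\|D_k\|\le2^{-k/2}b_k. \tag{13}
$$

Let $\mathcal B$ contain $0$ and all partial sums $\sum_{k\le j}D_k$, as $A$ and $j$ vary. Such a sum is determined by $\pi_0(A),\dots,\pi_j(A)$. Thus there are at most $2^{2^{j+4}}$ sums with index at most $j$, including $0$. Use these as the $(j+4)$th approximating set, and use $\{0\}$ for the first four sets. Summing geometric series in (13) bounds both chaining functionals by $C\sum_k2^{k/2}b_k\lesssim s$.

The remainder $R=A-\sum_kD_k$ has $\|R\|_F\lesssim s$. For each $0\le j\le m$,

$$
R=(A-\pi_j(A))+\sum_{k\le j}(\Delta_k-D_k)-\sum_{k>j}D_k.
$$

The middle sum has rank less than $2^{j+4}$. Therefore $t_{2^{j+5}}(R)\le2a_j+\sum_{k>j}b_k$. Applying Cauchy–Schwarz to dyadic groups of singular values gives

$$
\|R\|_*\lesssim\|R\|_F+\sum_{j=0}^m2^{j/2}t_{2^{j+5}}(R)\lesssim s.\qquad∎
$$

### C. Dominating the Remainder

**Lemma IV.5.** *Let $\mathcal R$ be a nonempty bounded set of symmetric matrices. Put*

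$$
f(x)=\sup_{R\in\mathcal R}|x^TRx|,\qquad b=\mathbb E f(g)+\sup_{R\in\mathcal R}\|R\|_*.
$$

*There is a bounded set $K$ with $f\le h_K^2$ and $w(K)^2\le8b$.*

*Proof.* Assume $b>0$. Let $\{x_i\}$ be a nonempty finite subset of $\{f=2b\}$ that is symmetric about the origin. For a tuple $v=(v_i)$ of vectors, define the convex function

$$
\varphi_v(x)=\log\sum_i e^{\langle v_i,x-x_i\rangle}.
$$

It is nonnegative at every $x_i$. We claim that $\mathbb E\varphi_v(g)<0$ for some $v$.

For any $v$, the functions $\omega_i(x)=e^{\langle v_i,x-x_i\rangle-\varphi_v(x)}$ are log-concave and sum to one. Put $\theta_i=\mathbb E\omega_i(g)$. Let $\nu_i$ have density $\omega_i/\theta_i$ with respect to Gaussian measure, and let $y_i$ be its mean. The Brascamp–Lieb inequality [20] states that a measure with log-concave density relative to the standard Gaussian has covariance at most $I$. Hence

$$
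|y_i^TRy_i|\le\int|x^TRx|\,d\nu_i(x)+\|R\|_*.
$$

Since $\sum_i\theta_i\nu_i$ is Gaussian measure, it follows that

$$
\sum_i\theta_if(y_i)\le b. \tag{14}
$$

If the claim fails, the smooth function $v\mapsto\mathbb E\varphi_v(g)$ is bounded below. Its gradient, whose components are $\theta_i(y_i-x_i)$, then tends to zero along some sequence. Pass to a subsequence on which all $\theta_i$ converge. Whenever the limit is positive, $y_i\to x_i$. Thus (14) gives $2b\le b$, a contradiction. This proves the claim.

For such a $v$, set $\varphi(x)=(\varphi_v(x)+\varphi_v(-x))/2$. This function is even and convex, is nonnegative at every $x_i$, and has minimum $\varphi(0)\le\mathbb E\varphi(g)<0$. The gauge $p$ of the open set $\{\varphi<0\}$ is a seminorm with $p(x_i)\ge1$. Convexity along rays gives

$$
p(x)\le1+\frac{\varphi(x)-\varphi(0)}{|\varphi(0)|},
$$

so $\mathbb E p(g)\le2$.

Now let the finite sets increase to a dense subset of $\{f=2b\}$. Seminorms with $\mathbb E p(g)\le2$ are uniformly Lipschitz, so a subsequence converges locally uniformly. The limit satisfies $\mathbb E p(g)\le2$ and $p\ge1$ on $\{f=2b\}$. By homogeneity, $f\le2bp^2$. Take $h_K=\sqrt{2b}\,p$. ∎

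*Proof of Theorem IV.1.* Take $\mathcal B$ and the remainders $R=A-B$ from Lemma IV.4. Apply (2), with $M=1$, to the positive and negative parts of each difference of elements of $\mathcal B$. Lemma IV.2(b) then gives $\mathbb E\max_{\mathcal B}|g^TBg-\operatorname{tr}B|\lesssim s$. Since $|\operatorname{tr}R|\le\|R\|_*\lesssim s$, the triangle inequality yields $\mathbb E\sup_R|g^TRg|\lesssim s$. Lemma IV.5 supplies $K$. ∎

### D. Bounding the Distortion

*Lower bound.* Identify $\mathbb R^{M\times N}$ with $\mathbb R^M\otimes\mathbb R^N$. Apply Theorem IV.1 to $\{I_M\otimes XX^T:X\in T\}$, for which $s=M\,\mathbb E\delta(G,T)$.

Average each decomposition under conjugation by $O\otimes I_N$, with $O$ Haar distributed on the orthogonal group. This fixes $I_M\otimes XX^T$ and sends each $B\in\mathcal B$ to some $I_M\otimes A$. Averaging is a contraction in both norms, so the resulting set $\mathcal A$ satisfies

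$$
\sqrt M\,\gamma_2(\mathcal A,\|\cdot\|_F)+\gamma_1(\mathcal A,\|\cdot\|)\lesssim s.
$$

Condition (4) holds for the seminorm $h_{K'}(Y)=(\mathbb E_Oh_K(OY)^2)^{1/2}$. Rotation invariance gives $w(K')^2\le\mathbb E h_K(g)^2\lesssim s$. Hence $\Gamma_M(T)\lesssim\mathbb E\delta(G,T)$.

*Upper bound.* Let $\Psi$ be $\kappa$-concentrated and let $(\mathcal A,K)$ be a splitting. Applying (2) to positive and negative parts, and then Lemma IV.2(b), gives

$$
\mathbb E\max_{A\in\mathcal A}|\langle A,\Psi^T\Psi-I\rangle|\lesssim\kappa\left(\frac{\gamma_2(\mathcal A,\|\cdot\|_F)}{\sqrt M}+\frac{\gamma_1(\mathcal A,\|\cdot\|)}M\right). \tag{15}
$$

Let $O$ be an independent Haar orthogonal matrix. For a remainder $R=XX^T-A$, condition (4) and $\mathbb E G^TG=I$ imply

$$
|\langle R,\Psi^T\Psi-I\rangle|\le h_K(O\Psi)^2+\mathbb E h_K(G)^2. \tag{16}
$$

We show that $O\Psi$ is subgaussian. Fix $V\in\mathbb R^{M\times N}$ with $\|V\|_F=1$, and fix $u\ge1$. Let $P$ project onto the first $\min\{N,\lfloor u/M\rfloor\}$ right singular vectors of $V$, and let $V'=V(I-P)$. Then $\|V'\|^2\le M/u$. By (2), except with probability $4e^{-u}$,

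$$
\|\Psi P\|_F^2\lesssim\kappa u/M,\qquad\|\Psi V'^T\|_F^2\lesssim\kappa.
$$

We have $|\langle O\Psi,VP\rangle|\le\|\Psi P\|_F$. Conditional on $\Psi$, concentration of Haar measure [21] gives

$$
|\langle O\Psi,V'\rangle|\lesssim\sqrt{u/M}\,\|\Psi V'^T\|_F
$$

except with probability $2e^{-u}$. Thus $|\langle O\Psi,V\rangle|\lesssim\sqrt{\kappa u/M}$ except with probability $6e^{-u}$.

By Lemma IV.2(c), the right side of (16) has expectation at most $C\kappa w(K)^2/M$. Together with (15), this proves $\mathbb E\delta(\Psi,T)\lesssim\kappa\Gamma_M(T)$. Taking $\Psi=G$ completes (5), and the lower bound then gives (6). ∎

## V. PROOF OF THEOREM III.2

For the upper bound, take a test certifying distortion $\delta$ and let $M\ge112D/\tau^2$. Apply (2) with $\kappa=2$ and $u=M\tau^2r/16\ge7Dr$ to every $P\in\mathcal P_r$. The probability that $G$ fails is at most $2\sum_{r\ge1}e^{-6Dr}<0.01$.

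For the lower bound, we find a small family of subspaces that captures the signals at each scale. We then change the row covariance of $G$ from $I$ to nearly $\Psi^T\Psi$, one scale at a time. The test will control the derivative along this path. Write $\ell=\log(2N)$.

### A. Important Lemmas

If $F:\mathbb R^{M\times N}\to\mathbb R$ has Lipschitz gradient, define

$$
H_F(Y)=\frac1{2M}\sum_{a=1}^M\nabla_a^2F(Y),
$$

where $\nabla_a^2$ is the Hessian in row $a$. Set $H_F=0$ on the null set where the Hessian is undefined. Gaussian integration by parts gives

$$
\nabla_\Sigma\,\mathbb E F(G\Sigma^{1/2})=\mathbb E H_F(G\Sigma^{1/2}),\qquad\Sigma\succ0. \tag{17}
$$

**Lemma V.1** [22]**.** *If $F$ is bounded and $\Lambda$-Lipschitz on a Euclidean space and $\alpha>0$, there is $\widetilde F$ with $|F-\widetilde F|\le\alpha$ whose gradient is $C\Lambda^2/\alpha$-Lipschitz.*

The relative entropy of $G\Sigma^{1/2}$ with respect to $G$ is

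$$
\mathcal K(\Sigma)=\tfrac M2\operatorname{tr}(\Sigma-I-\log\Sigma).
$$

**Lemma V.2.** *Let $H$ be a Borel map from $\mathbb R^{M\times N}$ to symmetric $N\times N$ matrices, and let $k\ge1$. There is a nonempty set $\mathcal H$ of at most $CN^2e^{2k}$ values of $H$ such that, for every closed halfspace $\mathcal Z\supset\mathcal H$ and every $\Sigma\succ0$,*

$$
\mathbb P\{H(G\Sigma^{1/2})\notin\mathcal Z\}\le\frac{\mathcal K(\Sigma)+1}{k}.
$$

*Proof.* Open halfspaces have VC dimension at most $N^2+1$. By the $\epsilon$-net theorem [23], some sample of size $CN^2ke^k$ from the law of $H(G)$ meets every open halfspace of probability greater than $e^{-k}$. Let $\mathcal H$ be this sample. Then $\mathbb P\{H(G)\notin\mathcal Z\}\le e^{-k}$. Now use the standard inequality $\nu(E)\log(1/\mu(E))\le\mathrm{KL}(\nu\|\mu)+\log2$. ∎

### B. Capturing the Large Eigenvalues

**Lemma V.3.** *Let $\mathcal S$ be a nonempty set of matrices $0\preceq A\preceq I$ with $\mathbb E\sup_{\mathcal S}\langle A,G^TG\rangle\le r$, where $r\ge1$. There is a family of at most $\exp(CMr\ell^2)$ subspaces, each of dimension at most $Cr$, such that for every $A\in\mathcal S$ some member $V$ satisfies*

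$$
x^TAx\le\tfrac12\|x\|^2\quad\text{for all }x\perp V.
$$

*Proof.* Let $f(Y)=\sup_{\mathcal S}\langle A,Y^TY\rangle$, and take its Moreau envelope

$$
F(Y)=\min_{Y'}\{f(Y')+\|Y-Y'\|_F^2\}.
$$

This function is convex and homogeneous of degree two, with $0\preceq H_F\preceq I$. Since $\sqrt f$ is $1$-Lipschitz, $f/2\le F\le f$.

Put $\Xi(\Sigma)=\mathbb E F(G\Sigma^{1/2})$ and $\epsilon=1/20$. For a given $A$, minimize

$$
\Xi(\Sigma)-\tfrac12\langle A,\Sigma\rangle+\epsilon\operatorname{tr}(\Sigma-I)\quad\text{over }\Sigma\succeq I.
$$

The first two terms have nonnegative sum, and the value at $I$ is at most $r$. A minimizer therefore exists, with $\operatorname{tr}(\Sigma-I)\le20r$ and $\mathcal K(\Sigma)\le10Mr$.

Let $U=\mathbb E H_F(G\Sigma^{1/2})$. Perturbing the minimizer in positive semidefinite directions and using (17) gives

$$
\tfrac12A\preceq U+\epsilon I. \tag{18}
$$

Homogeneity and $\operatorname{tr}A\le r$ also give

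$$
\operatorname{tr}U\le\langle U,\Sigma\rangle=\Xi(\Sigma)\le r+\tfrac12\langle A,\Sigma\rangle\le12r.
$$

Let $H$ equal $H_F$ where $\operatorname{tr}H_F\le240r$, and zero elsewhere. These maps differ at $G\Sigma^{1/2}$ with probability at most $\epsilon$. Apply Lemma V.2 to $H$ with $k=220Mr$. The resulting set $\mathcal H$ does not depend on $A$. For every $W\succeq0$ of trace one,

$$
\langle U,W\rangle\le\max_{B\in\mathcal H}\langle B,W\rangle+2\epsilon.
$$

By the minimax theorem, $U\preceq\overline B+2\epsilon I$ for some $\overline B\in\operatorname{conv}\mathcal H$. All members of $\mathcal H$ lie between $0$ and $I$. By the matrix Hoeffding inequality [24], some average $B_*$ of $\lceil C\ell\rceil$ members therefore satisfies $\|B_*-\overline B\|\le\epsilon$.

Let $V$ be spanned by the eigenvectors of $B_*$ with eigenvalue greater than $\epsilon$. Then $\dim V\le240r/\epsilon$. For $x\perp V$, (18) gives $x^TAx\le10\epsilon\|x\|^2$. Finally, there are at most $|\mathcal H|^{\lceil C\ell\rceil}\le\exp(CMr\ell^2)$ choices of $B_*$. ∎

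### C. Constructing the Test

Let $M=M^*(T,\delta)$. The $1$-Lipschitz function $\sup_T\|GX\|_F$ of $G$ has median at most $\sqrt2$, so Gaussian concentration gives $\mathbb E\sup_T\|GX\|_F^2\le C$. By Jensen's inequality, the same bound holds with $GP$ in place of $G$ for any fixed orthogonal projection $P$.

Put $m=\lceil\log_2N\rceil$. We assign to each $X\in T$ nested subspaces

$$
\{0\}=V_{-1}\subset V_0\subset\dots\subset V_m=\mathbb R^N
$$

such that the compression of $XX^T$ to $V_{j-1}^\perp$ has norm at most $2^{-j}$. A *cell of level $j$* consists of the signals assigned the same $V_0,\dots,V_j$. The only cell of level $-1$ is $T$, for which the required bound holds.

For $0\le j<m$, take a cell of level $j-1$ and let $P$ project onto $V_{j-1}^\perp$. Apply Lemma V.3 to the matrices $2^jPXX^TP$ from this cell, with $r=C2^j$. Set $V_j=V_{j-1}+V$, where $V$ is a subspace supplied for $X$. This maintains the bound.

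There are at most $\exp(CM2^j\ell^2)$ cells of level $j$, and $\dim V_j\le C2^j$. Both statements also hold for $j=m$. Writing $\Pi_j$ for the projection onto $V_j\cap V_{j-1}^\perp$, we have

$$
\|\Pi_jX\|^2\le2^{-j}. \tag{19}
$$

Define

$$
\phi(t)=\min\Big\{1,\ \frac4\eta\operatorname{dist}\big(t,[\sqrt{1-\delta},\sqrt{1+\delta}]\big)\Big\}.
$$

For a cell of level $j$, let $\phi_j(Y)$ be the supremum of $\phi(\|YX\|_F)$ over that cell. By the choice of $M$, $\mathbb E\phi_{-1}(G)\le0.01$.

Fix a cell of level $j\ge0$. Set $\Pi=\sum_{i\le j}\Pi_i$, $Q=\sum_{i\le j}2^{-i}\Pi_i$, and

$$
F(Y)=\mathbb E\phi_j(Y\Pi+G(I-\Pi)).
$$

This function depends only on $Y\Pi$. By (19) and Cauchy–Schwarz, it is $(4\sqrt{m+1}/\eta)$-Lipschitz in the Euclidean norm $\|YQ^{1/2}\|_F$ on that variable. Apply Lemma V.1 with $\alpha=10^{-3}/(m+1)$. The resulting $H=H_{\widetilde F}$ satisfies

$$
-\Theta Q\preceq H\preceq\Theta Q,\qquad\Theta=C\ell^2/\eta^2. \tag{20}
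$$

Let $\tau=c_1\eta^4/\ell^8$, where the universal constant $c_1$ will be chosen small. Apply Lemma V.2 to $H$ with $k=M2^j/\tau$. Put $r_j=\min\{N,\lceil C2^j\rceil\}$, with $C$ large enough that $r_j\ge\dim V_j$ for every cell. Then $r_j\asymp2^j$.

Include $\Pi_j$ in $\mathcal P_{r_j}$. For each $B\in\mathcal H$ and $i\le j$, also include:

- the spectral projections of $B_i=\Pi_iB\Pi_j+\Pi_jB\Pi_i$ onto $(t,\infty)$ and $(-\infty,-t)$, for all $t>0$;
- the projection onto the range of $\Pi_jB\Pi_i$.

These are at most $N+1$ nonzero projections for each pair $(B,i)$, all of rank at most $r_j$. Doing this for every cell gives at most $\exp(CM2^j/\tau)$ projections at level $j$. The test thus has budget $D\le CM/\tau$, and

$$
D/\tau^2\le CM\ell^{24}/\eta^{12}. \tag{21}
$$

### D. Verifying the Test

Let $\Psi$ pass, and put $\rho=\Psi^T\Psi+\tau I$. Every projection included at level $j$ satisfies

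$$
|\langle P,\rho-I\rangle|\le C\tau2^j. \tag{22}
$$

Fix $X\in T$ and follow its cells. In particular, $\langle\Pi_i,\rho\rangle\le C2^i$ for each $i$. Set $\Sigma_{-1}=I$. At level $j$, put

$$
\Sigma_j=\Pi\rho\Pi+I-\Pi,\qquad\Delta=\Sigma_j-\Sigma_{j-1}.
$$

Then $\Sigma_m=\rho$. For $B\in\mathcal H$,

$$
\langle B,\Delta\rangle=\tfrac12\langle B_j,\rho-I\rangle+\sum_{i<j}\langle B_i,\rho-I\rangle.
$$

By (20), $\|\Pi_jB\Pi_i\|\le\Theta2^{-(i+j)/2}$. Integrating (22) over the spectral projections of $B_i$ gives

$$
|\langle B_i,\rho-I\rangle|\le C\Theta\tau\,2^{(j-i)/2}. \tag{23}
$$

For widely separated scales we use positivity of $\rho$ instead. Let $i<j$, so that $\operatorname{tr}B_i=0$. The projection $P$ onto the range of $\Pi_jB\Pi_i$ has rank at most $C2^i$. Cauchy–Schwarz and (22) give

$$
|\langle B_i,\rho-I\rangle|\le2\|\Pi_jB\Pi_i\|\sqrt{\langle P,\rho\rangle\langle\Pi_i,\rho\rangle}\le C\Theta\sqrt{2^{i-j}+\tau}. \tag{24}
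$$

Use (23) when $2^{i-j}\ge\tau$ and (24) otherwise. This yields

$$
\langle B,\Delta\rangle\le C\ell\Theta\sqrt\tau\quad\text{for all }B\in\mathcal H. \tag{25}
$$

For every $Y$, (20) gives the weaker bound

$$
|\langle H(Y),\Delta\rangle|\le\Theta\langle Q,\Sigma_j+\Sigma_{j-1}\rangle\le C\ell\Theta. \tag{26}
$$

Every $\Sigma$ on the segment between $\Sigma_{j-1}$ and $\Sigma_j$ is at least $\tau I$, acts as the identity on $V_j^\perp$, and has trace at most $C2^j$ on $V_j$. Thus $\mathcal K(\Sigma)\le CM2^j\log(2/\tau)$. By Lemma V.2, $H(G\Sigma^{1/2})$ violates the bound in (25) with probability at most $C\tau\log(2/\tau)\le C\sqrt\tau$. Together with (26), this gives

$$
\mathbb E\langle H(G\Sigma^{1/2}),\Delta\rangle\le C\ell\Theta\sqrt\tau.
$$

Integrate (17) along the segment. At both endpoints, $F$ and $\phi_j$ have the same expectation. Since $|F-\widetilde F|\le\alpha$ and $\phi_j\le\phi_{j-1}$, we obtain

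$$
\mathbb E\phi_j(G\Sigma_j^{1/2})\le\mathbb E\phi_{j-1}(G\Sigma_{j-1}^{1/2})+2\alpha+C\ell\Theta\sqrt\tau.
$$

Summing over $j$ and choosing $c_1$ small gives

$$
\mathbb E\phi(\|G\rho^{1/2}X\|_F)\le0.012+C\sqrt{c_1}\le0.015. \tag{27}
$$

Let $\sigma^2=\langle XX^T,\rho\rangle=\|\Psi X\|_F^2+\tau$. The variable $Z=\|G\rho^{1/2}X\|_F^2-\sigma^2$ is a nonzero centered Gaussian quadratic form, so $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. By Cauchy–Schwarz and Hölder, each of the events $\{Z>0\}$ and $\{Z<0\}$ has probability at least

$$
\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac1{60}>0.015.
$$

Therefore (27) forces $\sigma$ to lie within $\eta/4$ of $[\sqrt{1-\delta},\sqrt{1+\delta}]$. Hence $|\sigma^2-1|\le\delta+3\eta/4$. We may take $c_1$ small enough that $\tau\le\eta/4$, and then $|\|\Psi X\|_F^2-1|\le\delta+\eta$.

Since $X$ was arbitrary, the test certifies distortion $\delta+\eta$. Now (21) gives the lower bound in (8). ∎

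## VI. SUMMARY AND FUTURE WORK

The expected distortion of a Gaussian block diagonal matrix on any signal set is determined, up to universal constants, by chaining on one part of each Gram matrix and a Gaussian width bound on the rest. For repeated blocks, the concentration inequality (2) alone therefore gives the Gaussian expected distortion up to a factor $C\kappa$. A union bound over suitable test signals recovers any Gaussian embedding guarantee, with the losses stated in (8).

Three questions remain. The exponents in (8) are large, and we do not know whether any logarithmic factor is needed. Our splittings and tests are obtained by existence arguments, and efficient descriptions for specific sparsity bases would be useful. Finally, (6) is only an upper bound for non-Gaussian blocks, and we have not characterized the distortion of distributions such as random signs.
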